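# Prescribed-time static output feedback with artificial delays and no clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static output feedback with artificial delays can bring a linear system to rest in a prescribed time, but the known controllers have periodic gains and therefore need a clock. We determine when the clock can be removed. For a controllable and observable linear time-invariant system, we consider controllers that are continuous, time-invariant functionals of a finite segment of the past output. They have no internal state and no record of past inputs. Such a controller can stabilize the system globally in any prescribed time, except when the system has both zero DC gain and an odd number of positive real eigenvalues. In that case no such controller gives even local uniform asymptotic stability. No other assumption is made on the zeros or the relative degree. The controller is nonlinear, has linear growth, uses the whole output segment, and gives exponential input-to-state stability (ISS). For second-order single-input single-output systems without zeros, including the double integrator, we also give an explicit, globally Lipschitz, time-invariant controller with four discrete delays that achieves prescribed-time ISS.

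*Key words:* Artificial delay; Prescribed-time stabilization; Static output feedback; Act-and-wait control; Odd-number limitation.

## 1 Introduction

Delayed measurements can stand in for an observer. A linear combination of past outputs stabilizes chains of integrators and other systems that admit derivative-dependent feedback [3–5]. A linear time-invariant closed loop always has a characteristic root, so it cannot be finite-time stable. Nonlinear time-invariant laws do better: they give accelerated convergence for the double integrator [6] and practical fixed-time ISS for chains of integrators [7]. These results, too, stop short of exact convergence in finite time.

Exact convergence has been obtained with time-varying gains [8,9]. Zhang and Fridman [1] combined artificial delays with the act-and-wait principle [10] and obtained prescribed-time static output feedback for systems without internal dynamics. In [2] they extended it to all controllable and observable systems. The clock has two roles in these designs. It announces the waiting intervals, on which the output reveals the state, and it sets the deadline. The conclusion of [1] notes that feasibility is not guaranteed even if one only asks for constant gains within the periodic scheme.

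This leaves a basic question: can delays alone give prescribed-time convergence? We answer it for continuous controllers. Let $(A,B,C)$ be controllable and observable, and consider the condition

$$\det(-A-BKC)>0\quad\text{for some constant matrix }K. \tag{1}$$

It fails only if $A$ is invertible, $CA^{-1}B=0$, and $A$ has an odd number of positive real eigenvalues. The results are as follows.

- If (1) holds, then for every $T>0$ a continuous time-invariant functional of the output on $[t-T,t]$ makes every solution vanish for $t\ge T$. The closed loop is Lyapunov stable and exponentially ISS (Theorem 1).
- If (1) fails, no continuous time-invariant functional of a finite output segment gives local uniform asymptotic stability (Theorem 2).
- For $\ddot y+a_1\dot y+a_0y=u$, the current output and four discrete delays suffice. The controller is explicit and Lipschitz, and it gives prescribed-time ISS in the sense of [1] (Theorem 3).

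The main contribution is Theorem 1. It covers every system treated in Section 2 of [1]. It also covers plants that violate the parity interlacing property [11], which no linear time-invariant delayed static feedback can stabilize at all. Theorem 2 is a nonlinear form of the odd-number limitation [12,13]. Its proof follows the classical degree method [14,15] and is included to show that the condition in Theorem 1 is exact.

The idea is to let the plant supply its own act-and-wait schedule. The control consists of short pulses, fired when a moving state coordinate crosses a fine grid. A pulse is allowed only after a pause. This makes the input sparse even while the state estimate is wrong. Under a sparse input the output determines the state, so the estimate becomes exact after a fixed time. The recent peak of the output then serves as the scale for a finite-time law.

Several ingredients are borrowed. The nominal law uses an implicit Lyapunov function [16,17]. Scaling it by a remembered amplitude resembles the dependence on the initial state in [18]. The Lyapunov corrections for fast oscillations are those of averaging theory [19], and the uniqueness argument is of the kind used in sparse recovery [20].

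Section 2 constructs the controller and Section 3 proves necessity. Section 4 treats discrete delays. Section 5 gives examples, and Section 6 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm and $\|y\|_{[a,b]}=\max_{a\le s\le b}|y(s)|$. Without a subscript, $\|\cdot\|$ is the supremum over the whole domain. We write $y_t(s)=y(t+s)$, $s_+=\max\{s,0\}$ and $\partial_i=\partial/\partial x_i$. The map $\operatorname{sat}_r$ is the projection of $\mathbb R$ onto $[-r,r]$.

## 2 Prescribed-Time Time-Invariant Static Output Feedback

### 2.1 The System and the Determinant Condition

Consider

$$\dot x(t)=Ax(t)+Bu(t)+w_1(t),\qquad y(t)=Cx(t)+w_2(t), \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The disturbance $w_1$ is bounded and measurable, the noise $w_2$ is bounded and continuous, and $\|w\|=\|w_1\|+\|w_2\|$. Both are zero unless stated otherwise. The controller is

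$$u(t)=F(y_t), \tag{3}$$

where $F:\mathbf C([-D,0];\mathbb R^p)\to\mathbb R^m$ is continuous and $F(0)=0$. The initial condition is an arbitrary continuous function $\varphi=x|_{[-D,0]}$. Solutions exist locally [21, Ch. 2], and globally if $F$ has linear growth. They need not be unique, so all statements refer to every solution.

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is observable.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) Condition (1) fails if and only if $\det(-A)<0$ and $CA^{-1}B=0$.*

*(ii) If (1) holds, there are $K$, $b_*\in\mathbb R^m$ and $c_*\in\mathbb R^p$ such that $(A+BKC,\,Bb_*,\,c_*^{\mathrm T}C)$ is controllable and observable and $\det(-A-BKC)>0$.*

**Proof.** (i) The polynomial $\Delta(K)=\det(-A-BKC)$ is affine in each entry of $K$. Hence it takes positive values unless it is constant.

It is not identically zero. Indeed, suppose that $A+BKC$ is singular, with left and right null vectors $z_1$ and $z_2$. Assumption 1 gives $B^{\mathrm T}z_1\ne0$ and $Cz_2\ne0$, so adding $B^{\mathrm T}z_1(Cz_2)^{\mathrm T}$ to $K$ increases the rank of $A+BKC$.

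Thus a constant $\Delta$ requires $A$ to be invertible. In that case $\Delta(K)=\det(-A)\det(I+KCA^{-1}B)$, which is constant exactly when $CA^{-1}B=0$.

(ii) Under Assumption 1, $A+BKC$ has distinct eigenvalues for almost every $K$ [22]. Choose such a $K$ in the open set $\{\Delta>0\}$. By the eigenvector tests, almost all $b_*$ and $c_*$ have the required property. ∎

After the preliminary feedback $Ky$ and a change of coordinates, it remains to treat the single-input single-output system

$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(x)+u,\qquad y=\sum_{i=1}^n c_{i-1}x_i, \tag{4}$$

where $f(x)=-\sum_{i=1}^n a_{i-1}x_i$ and $a_0>0$. Put $a(s)=s^n+\sum_i a_is^i$ and $c(s)=\sum_i c_is^i\not\equiv0$. Then $a(\frac{d}{dt})x_1=u$ and $y=c(\frac{d}{dt})x_1$.

Until the proof of Theorem 1, assume that $n\ge2$ and fix $h>0$. The letter $M$ denotes positive constants that depend only on (4) and $h$. In particular, they do not depend on the parameter $\lambda_0\ge1$ introduced next.

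### 2.2 A Nominal State Feedback

Let $A_0$ be the companion matrix of $(s+1)^n$. Choose $P\ge I$ with $PA_0+A_0^{\mathrm T}P<0$. Put $q_i=q+n-i$ and $Q=\operatorname{diag}(q_i)$, where $q\ge2$ is so large that $PQ+QP>0$. For $\lambda\ge1$ define

$$z=\operatorname{diag}(\lambda^{q_i})\,x,\qquad |x|_\lambda=(z^{\mathrm T}Pz)^{1/2}.$$

For $x\neq0$ we have $\partial_\lambda\ln|x|_\lambda=b/\lambda$, where $b=z^{\mathrm T}PQz/z^{\mathrm T}Pz$ lies between two positive constants.

Let $\Omega=(\mathbb R^n\setminus\{0\})\times[0,\infty)$, with points $\xi=(x,\rho)$. The variable $\rho$ will be the recent peak of the output. The equation

$$(\lambda-\lambda_0)\,|x|_\lambda=\rho \tag{5}$$

has a unique solution $\lambda(\xi)\ge\lambda_0$, which is smooth and homogeneous of degree zero. With this $\lambda$, define

$$v=|x|_{\lambda},\qquad V=\ln v,\qquad \kappa=-f(x)-\sum_{i=1}^n\binom{n}{i-1}\lambda^{n+1-i}x_i .$$

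The definitions give

$$\lambda^2|x|\le v\le M\lambda^{q_1}|x|,\qquad |\kappa|\le Mv/\lambda . \tag{6}$$

By (5), $v\le\rho$ when $\lambda\ge\lambda_0+1$. By (5) and (6), $\lambda\to\infty$ as $|x|/\rho\to0$. Hence, with a constant $M_0$ that depends on $\lambda_0$,

$$v\le M_0(|x|+\rho),\qquad v/\rho\to0\ \text{ as }\ |x|/\rho\to0 . \tag{7}$$

Thus $v$ and $\kappa$ extend continuously by zero to $x=0$.

For a feedback $k$, write $\mathcal L_k=\sum_{i<n}x_{i+1}\partial_i+(f+k)\partial_n$. Differentiating $\lambda=\lambda_0+\rho/v$ gives

$$\Big(1+b\,\frac{\lambda-\lambda_0}{\lambda}\Big)dV=\nabla_x\ln|x|_\lambda\cdot dx+\frac{b}{\lambda v}\,d\rho,$$

where the gradient is taken with $\lambda$ frozen. For frozen $\lambda$, the feedback $\kappa$ yields $\dot z=\lambda A_0z$. Therefore there is $\gamma\in(0,\frac12]$, independent of $\lambda_0$, such that

$$\mathcal L_\kappa V\le-4\gamma\lambda,\qquad 4\gamma\le\lambda v\,\partial_\rho V\le M . \tag{8}$$

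### 2.3 Act-and-Wait Control without a Clock

A coordinate $x_i$ with $i<n$ can serve as a clock while $x_{i+1}\ne0$. No such coordinate exists on

$$\mathcal A=\{\xi\in\Omega:\ x_2=\dots=x_n=0\}.$$

We first switch the control off near $\mathcal A$. This is the only step that uses $a_0>0$.

**Lemma 2.** *There are smooth functions $\kappa_1$ and $V_1$ on $\Omega$ such that $\kappa_1=0$ near $\mathcal A$, $|\kappa_1|\le|\kappa|$, $\kappa_1(2\xi)=2\kappa_1(\xi)$, $V_1(2\xi)=V_1(\xi)+\ln2$, and*

$$|V_1-V|\le\gamma,\qquad \mathcal L_{\kappa_1}V_1\le-3\gamma\lambda,\qquad 3\gamma\le\lambda v\,\partial_\rho V_1\le M .$$

**Proof.** On $\mathcal A$ we have $f=-a_0x_1$ and $f+\kappa=-\lambda^nx_1$. So $\mathcal A$ lies in the open cone $U=\{f\cdot(f+\kappa)>0\}$. On $U$ put

$$\Psi=\big(1+(\kappa\,\partial_nV)^2\big)\Big(\frac1f+\frac1{f+\kappa}\Big).$$

Lift a fine partition of unity from the quotient of $\Omega$ by $\xi\sim2\xi$, and keep the members whose supports meet $\mathcal A$. This gives a locally finite family of smooth functions

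$$\zeta_{jl}(\xi)=\zeta_j(2^{-l}\xi)\ge0,\qquad j\in\mathbb N,\ l\in\mathbb Z,$$

with compact supports in $U$. Their sum is at most $1$ and equals $1$ near $\mathcal A$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Let $\tilde\beta$ be a primitive of $\beta$; it is bounded. For numbers $\nu_j>0$, put $\nu_{jl}=2^{-l}\nu_j$ and

$$\theta=\sum_{j,l}\zeta_{jl}\,\beta(\nu_{jl}x_n),\qquad \kappa_1=(1-\theta)\kappa,\qquad V_1=V-\sum_{j,l}\frac{\tilde\beta(\nu_{jl}x_n)}{\nu_{jl}}\,\zeta_{jl}\Psi .$$

Then $\theta=1$ near $\mathcal A$, the scaling identities hold, and

$$\mathcal L_{\kappa_1}V_1=\mathcal L_\kappa V-\theta\big[\kappa\,\partial_nV+\Psi(f+\kappa_1)\big]-\sum_{j,l}\frac{\tilde\beta(\nu_{jl}x_n)}{\nu_{jl}}\,\mathcal L_{\kappa_1}(\zeta_{jl}\Psi).$$

The function $f+\kappa_1$ is a convex combination of $f$ and $f+\kappa$, which have the same sign on $U$. Hence $\Psi(f+\kappa_1)\ge1+(\kappa\,\partial_nV)^2$, and the bracket is nonnegative.

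By compactness and scaling, the terms with index $j$ contribute at most $M_j/\nu_j$ to the last sum, to $|V_1-V|$ and to $\lambda v|\partial_\rho(V_1-V)|$. The constants $M_j$ do not depend on $\nu_1,\nu_2,\dots$, because $|\kappa_1|\le|\kappa|$. Choose the $\nu_j$ so that $\sum_jM_j/\nu_j\le\gamma$, and use (8). ∎

We now replace $\kappa_1$ by pulses.

*Regions.* Let $\sigma_1,\dots,\sigma_{n-1}$ be a smooth partition of unity in the variable $(x_2,\dots,x_n)\ne0$, homogeneous of degree zero, with $x_{i+1}\ne0$ on the support of $\sigma_i$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with integer translates that sum to one. For $\alpha=(i,l_1,l_2,l_3)\in\{1,\dots,n-1\}\times\mathbb Z^3$ put

$$s_1=\log_2|x_{i+1}|-l_1,\qquad s_2=\log_2|x|-l_2,\qquad s_3=\log_2(|x|+\rho)-l_3,$$

$$\chi_\alpha=\sigma_i\,\chi(s_1)\chi(s_2)\chi(s_3),\qquad O_\alpha=\{|s_1|,|s_2|,|s_3|<2\}.$$

The $\chi_\alpha$ form a locally finite partition of unity on $\Omega\setminus\mathcal A$, and $\chi_\alpha$ has compact support in $O_\alpha$. Each point lies in at most $n_0=64n$ of the sets $O_\alpha$.

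The dilation $\xi\mapsto2\xi$ shifts $(l_1,l_2,l_3)$ by $(1,1,1)$. We call the orbits of this shift *classes* and number them by $j\in\mathbb N$. Below, $j$ is always the class of $\alpha$.

*Pulses.* Put $\eta=1/(24n_0)$. Let $\Gamma\ge0$ be smooth and $1$-periodic, with mean one, and with $\Gamma(s)=0$ when $\operatorname{dist}(s,\mathbb Z)\ge\eta/128$. For frequencies $\omega_j\ge1/(8h)$, define

$$\phi_\alpha=\omega_j2^{-l_1}x_i,\qquad \tau_j=\frac1{8\omega_j},\qquad k_\alpha=\chi_\alpha\kappa_1\Gamma(\phi_\alpha),\qquad k=\sum_\alpha k_\alpha .$$

*Pauses.* Choose continuous functions $\bar\chi_\alpha$ with values in $[0,1]$ and compact support in $O_\alpha$, equal to $1$ near the support of $\chi_\alpha$. Within a class, take them to be dilates of one another. Choose a continuous $1$-periodic function $\bar\Gamma$ with values in $[0,1]$, equal to $0$ when $\operatorname{dist}(s,\mathbb Z)\le\eta/128$ and to $1$ when $\operatorname{dist}(s,\mathbb Z)\ge\eta/64$. Put

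$$\Pi_\alpha=\bar\chi_\alpha\bar\Gamma(\phi_\alpha),$$

so that $\Pi_\alpha k_\alpha\equiv0$. Extend $\Pi_\alpha$ and $k_\alpha$ by zero to $x=0$.

For any continuous curve $\xi(\cdot)$ in $\mathbb R^n\times[0,\infty)$, define

$$g_\alpha(t)=\min_{t-\tau_j\le s\le t-\eta\tau_j}\Pi_\alpha(\xi(s)),\qquad \mathcal U(t;\xi)=\sum_\alpha g_\alpha(t)\,k_\alpha(\xi(t)). \tag{9}$$

The gate $g_\alpha$ permits a pulse only after a pause. By (6),

$$|\mathcal U|\le\sum_\alpha|k_\alpha|\le Mv/\lambda . \tag{10}$$

The value $\mathcal U(t;\xi)$ depends continuously on $\xi|_{[t-h,t]}$. This follows from local finiteness when $x(t)\ne0$, and from (7) and (10) when $x(t)=0$. Moreover, $\mathcal U(t;2\xi)=2\,\mathcal U(t;\xi)$.

Call $x$ an *ideal trajectory from $t_0$* if it is continuous on $[t_0-4h,\infty)$, solves (4) with a continuous input on $[t_0-3h,\infty)$, and satisfies

$$u(t)=\mathcal U(t;\xi)\ \text{ for }t\ge t_0,\qquad\text{where }\ \xi=(x,\rho),\quad \rho(t)=\|y\|_{[t-3h,t]} .$$

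Along such a trajectory we write $v(t)=v(\xi(t))$ and $\lambda(t)=\lambda(\xi(t))$.

**Lemma 3.** *For every sufficiently large $\lambda_0$, the frequencies $\omega_j$ can be chosen so that the following holds. If an ideal trajectory from $t_0$ has $x\ne0$ on $[t_1,t_2]\subset[t_0,\infty)$, then*

$$v(t_2)\le v(t_1)\exp\Big(3-\gamma\int_{t_1}^{t_2}\lambda(t)\,dt\Big). \tag{11}$$

**Proof.** In this proof $M_j$, $\varepsilon_j$ and $\delta_j$ denote positive constants that are independent of all the frequencies.

*Step 1: a corrected Lyapunov function.* Let $\tilde\Gamma$ be a periodic primitive of $\Gamma-1$, and put

$$W=V_1-\sum_\alpha\frac{2^{l_1}}{\omega_j}\tilde\Gamma(\phi_\alpha)H_\alpha,\qquad H_\alpha=\frac{\chi_\alpha\kappa_1\,\partial_nV_1}{x_{i+1}} .$$

The sum is locally finite on $\Omega$, since $\kappa_1=0$ near $\mathcal A$. Because $i<n$, we have $\mathcal L_k\phi_\alpha=\omega_j2^{-l_1}x_{i+1}$ and $\partial_n\phi_\alpha=\partial_\rho\phi_\alpha=0$. The terms in which $\mathcal L_k$ falls on $\tilde\Gamma(\phi_\alpha)$ add up to $(k-\kappa_1)\partial_nV_1$. Therefore

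$$\mathcal L_kW=\mathcal L_{\kappa_1}V_1-\sum_\alpha\frac{2^{l_1}}{\omega_j}\tilde\Gamma(\phi_\alpha)\,\mathcal L_kH_\alpha .$$

By (10), compactness and scaling, class $j$ contributes at most $M_j/\omega_j$ to this sum. The same bound holds for its contribution to $|W-V_1|$, to $\lambda v|\partial_\rho(W-V_1)|$ and to $v|\partial_n(W-V_1)|$. Require that $\sum_jM_j/\omega_j\le\gamma$. Then

$$|W-V|\le1,\qquad \mathcal L_kW\le-2\gamma\lambda,\qquad 2\gamma\le\lambda v\,\partial_\rho W\le M .$$

Also, with a new $M_j$, the sum of $|k_\alpha\partial_nW|$ over class $j$ is at most $M_j$.

*Step 2: the derivative along the trajectory.* On $[t_0,\infty)$ the function $\rho$ is locally Lipschitz, and $\dot\rho\le|\dot y|$ almost everywhere. By (6) and (10),

$$|\dot x|+(\dot\rho)_+\le Mv/\lambda . \tag{12}$$

Put $\mu=(-\dot\rho)_+/(\lambda v)$. Let $\mathcal B_j$ be the set of $t\in[t_1,t_2]$ at which $k_\alpha(\xi(t))\ne0$ and $g_\alpha(t)<1$ for some $\alpha$ in class $j$. We have

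$$\dot W=\mathcal L_kW+(u-k)\,\partial_nW+\dot\rho\,\partial_\rho W .$$

By (12), $(\dot\rho)_+\partial_\rho W\le M/\lambda^2$, which is at most $\gamma\lambda$ when $\lambda_0$ is large. Hence

$$\dot W\le-\gamma\lambda-2\gamma\mu+\sum_jM_j\mathbf 1_{\mathcal B_j}. \tag{13}$$

*Step 3: a gate interferes only if $\rho$ has just dropped.* We claim that, for large $\omega_j$,

$$t\in\mathcal B_j\ \text{ and }\ t\ge t_1+\tau_j\quad\Longrightarrow\quad\int_{t-\tau_j}^t\mu\ge\delta_j . \tag{14}$$

By scaling, it suffices to consider one fixed $\alpha$ in the class. Choose $\varepsilon_j$ so that $\bar\chi_\alpha=1$ within distance $2\varepsilon_j$ of the support of $\chi_\alpha$.

Suppose that $|\xi(s)-\xi(t)|<2\varepsilon_j$ on all of $[t-\tau_j,t]$. Then $\xi$ stays in $O_\alpha$, so $\phi_\alpha$ is monotone with speed between $\omega_j/4$ and $4\omega_j$. For $\eta\tau_j\le t-s\le\tau_j$ this gives

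$$\eta/32\le|\phi_\alpha(t)-\phi_\alpha(s)|\le1/2 .$$

Since $\operatorname{dist}(\phi_\alpha(t),\mathbb Z)<\eta/128$, we get $\operatorname{dist}(\phi_\alpha(s),\mathbb Z)\ge\eta/64$. Thus $g_\alpha(t)=1$, a contradiction.

So there is a last $s\in[t-\tau_j,t]$ with $|\xi(s)-\xi(t)|=2\varepsilon_j$. On $[s,t]$ the curve lies in $O_\alpha$, where $v/\lambda$ and $\lambda v$ are bounded. For small $\tau_j$, (12) gives $\int_s^t(|\dot x|+(\dot\rho)_+)\le\varepsilon_j$. Hence $\int_s^t(-\dot\rho)_+\ge\varepsilon_j$, which proves (14).

*Step 4: integration.* By (14) and Fubini's theorem, $\mathcal B_j$ has measure at most $\tau_j+(\tau_j/\delta_j)\int_{t_1}^{t_2}\mu$. Increase the frequencies until

$$\sum_jM_j\tau_j(1+1/\delta_j)\le\gamma .$$

Integrating (13) then gives $W(t_2)\le W(t_1)+1-\gamma\int_{t_1}^{t_2}\lambda$. Since $|W-V|\le1$, (11) follows. ∎

**Lemma 4.** *Let $\lambda_0$ be sufficiently large and let the frequencies be as in Lemma 3. Then every ideal trajectory from $t_0$ vanishes for $t\ge t_0+3h$.*

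**Proof.** The trajectory cannot leave zero after $t_0$. Indeed, if $x(t')=0$ and $x\ne0$ on $(t',t_2]$, then letting $t_1\downarrow t'$ in (11) gives $v(t_2)=0$, which is impossible.

Suppose, then, that $x\ne0$ on $[t_0,t_0+3h]$. Put $t_*=t_0+2h$ and $v_*=v(t_*)$.

*Case 1: $\|y\|_{[t_0,t_*]}\ge v_*$.* Then $\rho\ge v_*$ on $[t_*,t_*+h]$. With $J(t)=\int_{t_*}^t\lambda$, (5) and (11) give

$$\lambda\ge\rho/v\ge e^{\gamma J-3},\qquad\text{so}\qquad -\frac d{dt}e^{-\gamma J}\ge\gamma e^{-3}.$$

Integration over $[t_*+h/2,\,t_*+h]$ yields $\gamma e^{-3}h/2\le e^{-\gamma\lambda_0h/2}$. This is false for large $\lambda_0$.

*Case 2: $\|y\|_{[t_0,t_*]}<v_*$.* Solve $c(\frac d{dt})x_1=y$ backwards from $t_*$. Since $|x(t_*)|\le v_*$, we obtain $\|x_1\|_{[t_0,t_*]}\le Mv_*$.

Fix $s\in[t_0,t_0+h]$. By (11) and (12), $\|x_1^{(n)}\|_{[s,t_*]}\le Mv(s)$ and $v_*\le e^3v(s)$. On intervals of length between $h$ and $2h$, the Landau–Kolmogorov inequality [23] states that

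$$\|x_1^{(i)}\|\le M\big(\|x_1\|+\|x_1\|^{1-i/n}\|x_1^{(n)}\|^{i/n}\big),\qquad 0\le i<n .$$

Hence $|x(s)|\le Mv_*^{1/n}v(s)^{1-1/n}$. Together with (6), this gives $v(s)/v_*\le M\lambda(s)^{nq_1}$.

Put $I(s)=\int_s^{t_*}\lambda$ and $\gamma'=\gamma/(nq_1)$. By (11), $\lambda(s)\ge e^{\gamma'I(s)}/M$, that is,

$$\frac d{ds}e^{-\gamma'I(s)}\ge\frac{\gamma'}{M}.$$

Integration over $[t_0,t_0+h]$ yields $\gamma'h/M\le e^{-\gamma'\lambda_0h}$. Since $M$ and $\gamma'$ are independent of $\lambda_0$ and of the frequencies, this too is false for large $\lambda_0$. ∎

From now on $\lambda_0$ and the frequencies are fixed as in Lemma 4.

### 2.4 Exact State Reconstruction without the Input

The next lemma applies to arbitrary curves, and in particular to wrong state estimates.

**Lemma 5.** *There are integers $N_1,N_2,\dots$ with the following property. Let $\xi=(\hat x,\rho)$ be continuous on $[t-2h,t]$, and let $\ell\in\mathbb N$. Then $|\mathcal U(s;\xi)|\le\rho(s)/\ell$ for all $s\in[t-h,t]$ outside a union of at most $N_\ell$ intervals of total length at most $h/3$.*

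**Proof.** Let $E_\alpha$ be the set of $s\in[t-h,t]$ with $g_\alpha(s)k_\alpha(\xi(s))\ne0$. If $s\in E_\alpha$, then $\Pi_\alpha>0$ on the pause $[s-\tau_j,s-\eta\tau_j]$. On this pause $\xi\in O_\alpha$ and $k_\alpha=0$. Hence two points of $E_\alpha$ are either less than $\eta\tau_j$ apart or more than $\tau_j$ apart.

Take a maximal subset of $E_\alpha$ whose points are at least $\eta\tau_j$ apart, and let $m_\alpha$ be its size. Then $E_\alpha$ is covered by $m_\alpha$ intervals of length $2\eta\tau_j$. The $m_\alpha$ pauses are disjoint, lie in $[t-2h,t]$, and have length at least $\tau_j/2$. Since the sets $O_\alpha$ overlap at most $n_0$ times,

$$\sum_\alpha m_\alpha\tau_j\le4n_0h .$$

So all the covering intervals together have length at most $8\eta n_0h=h/3$.

By (7) and (10), there is $\delta>0$, depending on $\ell$, such that $|\mathcal U|\le\rho/\ell$ whenever $|\hat x|<\delta\rho$. The set $\{|x|\ge\delta\rho\}\cap\operatorname{supp}\kappa_1$ is compact modulo $\xi\sim2\xi$ and does not meet $\mathcal A$. It therefore meets the support of $\chi_\alpha$ for only finitely many classes. Keep the covering intervals of these classes. Their number is at most $4n_0h/\min\tau_j$, where the minimum is over these classes. ∎

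**Definition 1.** An input $u\in L^\infty(-h,0)$ is *sparse at level* $r\ge0$ if $|u|\le r$ almost everywhere and, for each $\ell\in\mathbb N$, $|u|\le r/\ell$ almost everywhere outside a union of at most $N_\ell$ intervals of total length at most $h/3$.

**Lemma 6.** *There is a continuous, positively homogeneous map $X:\mathbf C([-h,0];\mathbb R)\times[0,\infty)\to\mathbb R^n$ such that $X(y,r)=x(0)$ for every trajectory of (4) on $[-h,0]$ whose input is sparse at level $r$. Moreover, for each $\varepsilon>0$ there is $M_\varepsilon$ such that*

$$|X(y,r)|\le M_\varepsilon\|y\|+\varepsilon r . \tag{15}$$

**Proof.** *Uniqueness.* Let two such trajectories have the same $y$ and $r$, with inputs $u$ and $\tilde u$. In the sense of distributions,

$$c(\tfrac d{dt})u=a(\tfrac d{dt})y=c(\tfrac d{dt})\tilde u .$$

Hence $u-\tilde u$ is an exponential polynomial. For each $\ell$, its modulus is at most $2r/\ell$ on a set of measure at least $h/3$. Its zero set therefore has positive measure, so $u=\tilde u$. By observability the trajectories coincide.

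*Continuity.* Consider a sequence of such trajectories with $\|y\|+r=1$. By observability the values $x(0)$ are bounded. Along a subsequence, $x(0)$ and $r$ converge, $u$ converges weak-$*$, and for each $\ell$ the endpoints of the exceptional intervals converge. The limit input is sparse at the limit level, and the outputs converge uniformly to the limit output.

So the pairs $(y,r)$ that occur with $\|y\|+r=1$ form a compact set. By uniqueness, $x(0)$ is a continuous function on this set. Tietze's theorem extends it to a bounded continuous function on $\{\|y\|+r=1\}$. Extend the result by homogeneity.

*The estimate.* The zero trajectory gives $X(0,1)=0$. Hence there is $\delta>0$ such that $|X(y,r)|\le\varepsilon r$ when $\|y\|\le\delta r$. When $\|y\|>\delta r$, boundedness and homogeneity give $|X(y,r)|\le M_\varepsilon\|y\|$. ∎

### 2.5 The Controller

For a constant $L\ge1$, consider

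$$
\begin{aligned}
\rho(t)&=\|y\|_{[t-3h,t]},\qquad \bar\rho(t)=\|y\|_{[t-4h,t]},\\
\hat x(t)&=X\big(y_t|_{[-h,0]},\ L\|y\|_{[t-5h,t]}\big),\\
u(t)&=\operatorname{sat}_{L\bar\rho(t)}\ \mathcal U\big(t;(\hat x,\rho)\big).
\end{aligned}\tag{16}
$$

These formulas involve no recursion. They express $u(t)$ as a fixed continuous functional of $y$ on $[t-6h,t]$.

**Theorem 1.** *Let Assumption 1 and condition (1) hold, and let $T>0$. There is a continuous controller (3) with $D=T$, satisfying $|F(\psi)|\le L_F\|\psi\|$ for some $L_F$ and $F(2\psi)=2F(\psi)$, that has the following properties.*

*(i) Without disturbances, there is $M_*$ such that every solution satisfies $|x(t)|\le M_*\|\varphi\|$ for $t\ge0$, and*

$$x(t)=0,\quad u(t)=0\qquad\text{for all }t\ge T .$$

*(ii) With disturbances, for every $\sigma>0$ there is $M_\sigma$ such that every solution satisfies*

$$|x(t)|\le M_\sigma\big(e^{-\sigma t}\|\varphi\|+\|w\|\big),\qquad t\ge0 . \tag{17}$$

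**Proof.** (i) By Lemma 1 it suffices to treat (4).

If $n=1$, rescale the output so that $y=x$, and take

$$u=-f(y)-\frac2T\operatorname{sign}(y)\sqrt{|y|\,\|y\|_{[t-T,t]}} .$$

Then $|x|$ is nonincreasing. On $[0,T]$, as long as $x\ne0$, the function $\sqrt{|x|}$ decreases at a rate of at least $\sqrt{|x(0)|}/T$. Hence $x(t)=0$ for $t\ge T$.

Let $n\ge2$. Take $h=T/6$ and the controller (16). Its growth bound and scaling property are immediate.

*The estimate is exact for $t\ge h$.* On $[t-h,t]$ both $|u|$ and $\rho$ are bounded by $r=L\|y\|_{[t-5h,t]}$, and $|u|\le|\mathcal U|$. By Lemma 5, $u_t$ is sparse at level $r$, whatever the earlier estimates were. Lemma 6 gives $\hat x(t)=x(t)$.

*The saturation is inactive for $t\ge2h$.* For $s\in[t-h,t]$ we now have $\hat x(s)=x(s)$ and $\rho(s)\le\bar\rho(t)$. By (7) and (10),

$$|u(s)|\le|\mathcal U(s)|\le L_1\big(|x(s)|+\bar\rho(t)\big).$$

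Gronwall's inequality, applied backwards from $t$, then gives

$$|u(s)|\le r':=L_2\big(|x(t)|+\bar\rho(t)\big),\qquad s\in[t-h,t].$$

The constants $L_1,L_2\ge1$ do not depend on $L$. By Lemma 5, $u_t$ is also sparse at level $r'$, so $x(t)=X(y_t|_{[-h,0]},r')$. Inequality (15) with $\varepsilon=1/(2L_2)$ yields

$$|x(t)|\le(2M_\varepsilon+1)\,\bar\rho(t).$$

With the choice $L=2L_1(M_\varepsilon+1)$, we obtain $|\mathcal U(t)|\le L\bar\rho(t)$.

*Convergence.* It follows that every solution is an ideal trajectory from $t_0=3h$. By Lemma 4, $x(t)=0$ for $t\ge6h=T$, and then $u(t)=0$ by (10). The bound $|x(t)|\le M_*\|\varphi\|$ on $[0,T]$ follows from linear growth.

(ii) We claim that for every $\varepsilon\in(0,1)$ there is $R_\varepsilon$ such that all solutions satisfy

$$\|x\|_{[2T,3T]}\le\varepsilon\|\varphi\|+R_\varepsilon\|w\| . \tag{18}$$

Otherwise there are solutions with $\|x^\ell\|_{[2T,3T]}>\varepsilon\|\varphi^\ell\|+\ell\|w^\ell\|$ for $\ell\in\mathbb N$. Multiplying by powers of two, we may assume that $1\le\|\varphi^\ell\|+\|w^\ell\|\le2$. By linear growth, the $x^\ell$ are uniformly bounded and uniformly Lipschitz on $[0,3T]$. Hence $\|w^\ell\|\to0$, and a subsequence converges uniformly on $[0,3T]$ to some $x$ with $\|x\|_{[2T,3T]}\ge\varepsilon$.

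By continuity of $F$ and dominated convergence, $x$ solves the undisturbed closed loop on $[T,3T]$. By (i) and time invariance, it vanishes on $[2T,3T]$. This contradiction proves (18).

Apply (18) with $\varepsilon=e^{-3\sigma T}$ at the times $0,3T,6T,\dots$, and use linear growth in between. This gives (17). ∎

**Remark 1.** Theorem 1 is an existence result. The extension in Lemma 6 is not explicit, and the gains and frequencies may be very large. Also, (17) is weaker than the prescribed-time ISS of [1], where the bound for $t\ge T$ does not involve the initial condition. Section 4 obtains that stronger property for second-order systems.

**Remark 2.** The scaling by two cannot in general be replaced by scaling by all positive numbers. Suppose that (4) has a real zero $s_0$ with $a(s_0)<0$, and that $F$ is continuous and positively homogeneous, for example linear. The function

$$s\mapsto a(s)-F\big(c(s)e^{s\,\cdot}\big)$$

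is negative at $s_0$. It is positive for large $s$, since $|F(\psi)|\le L_F\|\psi\|$ and $\deg c<n$. At a root $s>s_0$, the function $x_1=e^{st}$ generates a closed-loop solution. This rules out finite-time stability. If $s_0\ge0$, it rules out stability as well.

## 3 Systems for Which a Clock Is Necessary

Local uniform asymptotic stability means Lyapunov stability together with uniform convergence to zero of all solutions with $\|\varphi\|$ below some positive bound.

**Theorem 2.** *Let Assumption 1 hold and let (1) fail. Then no continuous controller (3), for any $D$, makes the origin locally uniformly asymptotically stable.*

**Proof.** By Lemma 1, $\det(-A)<0$ and $CA^{-1}B=0$. Suppose that some $F$ works. After truncating its large values, we may assume that it is bounded. Choose, in this order:

- $\delta>0$ such that the solutions with $\|\varphi\|\le3\delta$ converge uniformly to zero;
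- $\delta'>0$ such that the solutions with $\|\varphi\|\le3\delta'$ satisfy $|x(t)|<\delta$ for $t\ge0$;
- $T_1>D$ such that the solutions with $\|\varphi\|\le3\delta$ satisfy $|x(t)|\le\delta'$ for $t\ge T_1-D$.

Let $\tau\in(0,T_1]$ and $\mu,\theta\in[0,1]$. For $z\in\mathbf C([0,1];\mathbb R^n)$, let $\tilde z$ be the $1$-periodic extension of $z(s)+s(z(0)-z(1))$. Define

$$x(t)=z(t/\tau)\ \text{ on }[0,\tau],\qquad x(t)=(1-\mu)z(0)+\mu\tilde z(t/\tau)\ \text{ on }[-D,0],$$

and, with $y=Cx$,

$$(\mathcal Kz)(s)=\mu z(1)+\int_0^{s\tau}\big(Ax(t)+\theta BF(y_t)\big)\,dt .$$

This is a continuous family of compact operators. We compute the Leray–Schauder degree of $I-\mathcal K$ on the ball $\|z\|<\delta$ in two ways.

(a) Let $\tau=T_1$, $\theta=1$ and $\mu=0$. A fixed point is a solution with $\varphi=0$, so it is zero by stability. By Gronwall's inequality, the fixed points of $\nu\mathcal K$ for $\nu\in[0,1]$ are uniformly bounded. Homotopy on a large ball and excision show that the degree is $1$.

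(b) Let $\mu$ increase to $1$. A fixed point with $\|z\|=\delta$ is a solution with $\|\varphi\|\le3\delta$, so $|x|\le\delta'$ on $[T_1-D,T_1]$. Since $z(0)=\mu z(1)$, it follows that $\|\varphi\|\le3\delta'$. Hence $\|z\|<\delta$, a contradiction. The degree is unchanged.

(c) Keep $\mu=\theta=1$ and decrease $\tau$. A fixed point has $z(0)=z(1)$ and extends to a periodic solution. Its norm cannot be $\delta$, by the choice of $\delta$. The degree is again unchanged.

(d) For small $\tau$, no fixed point has $\|z\|=\delta$ for any $\theta\in[0,1]$. Otherwise, along a sequence $\tau\to0$, these periodic functions would converge uniformly to a constant $\bar x$ with $|\bar x|=\delta$. Averaging over a period gives

$$A\bar x+\bar\theta BF(C\bar x)=0$$

for some $\bar\theta\in[0,1]$. Multiplication by $CA^{-1}$ gives $C\bar x=0$. Then $F(C\bar x)=0$ and $\bar x=0$, a contradiction. So we may set $\theta=0$.

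(e) Finally, deform $(\mathcal Kz)(s)=z(1)+\tau A\int_0^sz$ through

$$z(1)+\tau A\Big(\nu\int_0^sz+(1-\nu)\int_0^1z\Big),\qquad \nu\in[0,1].$$

A fixed point satisfies $\int_0^1z=0$ and $z'=\nu\tau Az$, so $z=0$ when $\tau$ is small. At $\nu=0$ the operator takes its values in the constant functions, on which $I-\mathcal K=-\tau A$. The degree is therefore $\operatorname{sign}\det(-A)=-1$, which contradicts (a). ∎

**Corollary 1.** *Under Assumption 1, each of the following is equivalent to (1): some continuous controller (3) gives local uniform asymptotic stability; for every $T>0$, some continuous controller (3) gives global stability with settling time at most $T$.*

## 4 An Explicit Controller with Four Discrete Delays

Consider (2) with $n=2$ and

$$A=\begin{bmatrix}0&1\\-a_0&-a_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}, \tag{19}$$

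where $a_0,a_1\in\mathbb R$ are arbitrary. Put $\delta=1/200$ and

$$S(\vartheta)=\frac{(\cos\vartheta-\cos\delta)_+}{\delta-\sin\delta\cos\delta}.$$

This function is even and $\int_{-\delta}^\delta S(\vartheta)\cos\vartheta\,d\vartheta=1$. For $Y=(Y_1,\dots,Y_4)$, define $\varrho\ge0$, $\vartheta$, $e_2$ and $e_3$ by

$$\varrho\cos\vartheta=-Y_2,\qquad \varrho\sin\vartheta=\sqrt2\,Y_1-Y_2,\qquad e_i=Y_{i-1}-\sqrt2\,Y_i+Y_{i+1},$$

and set

$$\Phi(Y)=-S(\vartheta)\Big(\varrho-\frac{|e_2|+|e_3|}{\delta}\Big)_+ .$$

The function $\Phi$ is nonpositive and positively homogeneous. It is globally Lipschitz, because the last factor is at most $\varrho$ while $|\nabla\vartheta|=O(1/\varrho)$.

**Theorem 3.** *Given $T>0$, put $\omega=7\pi/T$ and $d=T/28$. Consider system (2), (19) with the controller*

$$u(t)=\Big(a_0-\frac{a_1^2}4-\omega^2\Big)y(t)+\omega^2\Phi(Y(t)),\qquad Y_i(t)=e^{-a_1id/2}\,y(t-id),\quad i=1,\dots,4 .$$

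*The undisturbed closed loop is Lyapunov stable, and there is $M_*$ such that, for every initial condition,*

$$|x(t)|\le M_*\|w\|,\qquad t\ge T .$$

**Proof.** First let $w=0$. Replace $y$ by $e^{a_1t/2}y$ and $t$ by $\omega t$. By homogeneity of $\Phi$, the closed loop becomes

$$\ddot y+y=\upsilon,\qquad \upsilon(t)=\Phi\big(y(t-d),\dots,y(t-4d)\big)\le0,$$

where now $d=\pi/4$ and $T=7\pi$. The sinusoid $s\mapsto\varrho(t)\sin(s-t+\vartheta(t))$ interpolates $y$ at $t-d$ and $t-2d$. Call $t$ a *pulse time* if $\upsilon(t)\ne0$. At such a time $|\vartheta|<\delta$ modulo $2\pi$, and $|e_2|+|e_3|<\delta\varrho$.

*Step 1: the output before a pulse.* Let $t\ge4d$ be a pulse time, and put $r(s)=y(s)-\varrho\sin(s-t+\vartheta)$. Then $\ddot r+r=\upsilon$. At $t-d,\dots,t-4d$ the function $r$ takes the values $0$, $0$, $e_2$ and $e_3+\sqrt2e_2$. Since $\upsilon\le0$, variation of constants gives

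$$|e_i|=\int_{-d}^d\sin(d-|s'|)\,|\upsilon(t-id+s')|\,ds',\qquad i=2,3 .$$

The Dirichlet Green's function of $-\frac{d^2}{ds^2}-1$ on $[-d,d]$ is $\sin(d+\min\{s,s'\})\sin(d-\max\{s,s'\})$. It lies between $0$ and $\sin(d-|s'|)$. Applying it on $[t-3d,t-d]$ and on $[t-4d,t-2d]$ gives $|r|\le2(|e_2|+|e_3|)$. Hence

$$|y(s)-\varrho(t)\sin(s-t)|\le3\delta\varrho(t),\qquad s\in[t-4d,t-d]. \tag{20}$$

*Step 2: pulses are separated.* Let $4d\le t'<t\le t'+\frac52d$ be pulse times, with amplitudes $\varrho'$ and $\varrho$. Their intervals in (20) overlap in length at least $\pi/8$. The sinusoid $\varrho\sin(s-t)-\varrho'\sin(s-t')$ has amplitude at least $(\varrho+\varrho')\sin\frac{t-t'}2$. On the overlap, its modulus reaches at least $\sin\frac\pi{16}$ times its amplitude. So

$$\sin\frac{t-t'}2\le\frac{3\delta}{\sin(\pi/16)}<\sin\frac\pi{32}.$$

Thus two pulse times after $4d$ are either less than $d/4$ apart or more than $\frac52d$ apart.

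*Step 3: a partial pulse preserves the phase.* Let $t\ge\frac{13}2d$ be a pulse time. By Step 2, $\upsilon=0$ on $[t-\frac52d,\,t-\frac14d]$. On this interval $y(s)=\varrho\sin(s-t_c)$, with $|t_c-t|<\delta$. For $|s-t|\le d/4$ the first two samples lie in this interval. Hence

$$\upsilon(s)=-g(s)\,\varrho\,S(s-t_c),\qquad 0\le g(s)\le1 .$$

From $t+d/4$ until the next pulse, therefore,

$$y(s)=\varrho\int_{t_c-\delta}^{t_c+\delta}(1-g(s'))\,S(s'-t_c)\sin(s-s')\,ds' . \tag{21}$$

This is either zero or a positive multiple of $\sin(s-t_c')$, with $|t_c'-t_c|\le\delta$.

*Step 4: the next pulse is complete.* The next pulse cannot begin before $t+\frac52d$. When it begins, its first two samples are values of (21). If (21) is zero, no further pulse occurs.

Otherwise no pulse occurs before $t_c'+2\pi-\delta$. For $|s-t_c'-2\pi|\le\delta$, all four samples are values of (21), so $e_2=e_3=0$. This pulse has $g\equiv1$. By (21) and the preceding case, $y$ vanishes from time $t+2\pi+3\delta$ on.

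It remains to find a first pulse. Suppose that $[\frac{13}2d,\,\frac{21}2d+2\pi]$ contains no pulse time. Then $y$ is a sinusoid there. If it were nonzero, its upward zero crossing in the last $2\pi$ time units would be a pulse time. So it is zero, and as above it remains zero. In all cases

$$x(t)=0\qquad\text{for }t\ge\tfrac{21}2d+4\pi+3\delta,$$

and this bound is less than $7\pi$.

*Step 5: stability and disturbances.* Return to the original variables. The closed loop is time-invariant and globally Lipschitz. Together with Step 4, this gives Lyapunov stability. For $t\ge T$, compare a disturbed solution with the undisturbed solution that has the same history at time $t-T$. The latter vanishes at time $t$. By Gronwall's inequality on $[t-T,t]$, the two differ by at most $M_*\|w\|$. ∎

## 5 Examples

### 5.1 Chains of Integrators and Systems without Internal Dynamics

In [1] it is assumed that $CA^iB=0$ for $i\le r-2$ and that $W_{\mathrm o}=\operatorname{col}(C,CA,\dots,CA^{r-1})$ is invertible. Such controllable systems always satisfy (1). Otherwise Lemma 1 would give $CA^{-1}B=0$, hence $W_{\mathrm o}A^{-1}B=0$ and $B=0$.

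Theorem 1 therefore removes the clock, in the absence of measurement delay, for every chain of integrators and for the spacecraft rendezvous model of [1]. For the double integrator, Theorem 3 gives exact convergence in a prescribed time where [6] gives accelerated convergence.

### 5.2 Inverted Pendulum with Cart Position Measurement

Up to a constant factor, the linearized transfer function is

$$\frac{s^2-s_0^2}{s^2(s^2-s_1^2)},\qquad 0<s_0<s_1 .$$

Here $a(s_0)<0$. By the argument of Remark 2, no linear time-invariant controller (3) stabilizes the system, whatever discrete or distributed delays it uses. Since $A$ is singular, (1) holds. Theorem 1 gives a nonlinear time-invariant controller that stabilizes the linearized system in any prescribed time.

### 5.3 Inverted Pendulum with Rate Measurement

Let $\ddot\theta=\theta+u$ and $y=\dot\theta$. Then $\det(-A)=-1$ and $CA^{-1}B=0$. By Theorem 2, no continuous time-invariant controller (3) gives local uniform asymptotic stability. The periodic controller of [2] stabilizes the same system in any prescribed time.

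## 6 Conclusion

For controllable and observable linear systems, continuous time-invariant feedback of the past output achieves global prescribed-time stability exactly when the determinant condition (1) holds. The waiting intervals and the deadline, which periodic designs take from a clock, can both be generated from the output record.

The general controller uses a whole output segment and is only shown to be continuous. For second-order systems without zeros, four discrete delays and a Lipschitz function suffice. Whether finitely many discrete delays give exact convergence for every system satisfying (1) remains open, as does the extension to large measurement delays.
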